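\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\RN}{\mathbb{R}^N}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ess}{\mathrm{ESS}}
\newcommand{\hess}{\mathrm{ESS}_{\mathrm{H}}}
\newcommand{\free}{\mathrm{free}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{Preconditioning Hamiltonian Monte Carlo with Correlated Samples; Burn-In Size and Integration Time.}
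\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hamiltonian Monte Carlo (HMC) is often preconditioned with the sample covariance of its own burn-in. These draws are correlated, and have a different effective sample size in each direction. This paper determines how many are needed. For every smooth log-concave target in $\RN$ with covariance $C$, and exact HMC with exponential integration times of mean $t$, the answer is $N+\tr(C)/t^2$, up to powers of $\log N$. Previous bounds charge $N$ relaxation times, which can be larger by a factor of order $N$. The upper bound also holds for Metropolized chains with the usual one-step overlap property. As a consequence, burn-in size is governed by the \emph{harmonic} mean of the effective sample sizes, and the best integration time during burn-in is the root mean square scale of the target, rather than its largest scale. In the Gaussian case, the harmonic mean gives a bound on the condition number with a sharp constant.
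\end{abstract}

\section{Introduction}

The purpose of full covariance preconditioning is to make a target density on $\RN$ look isotropic. One runs a Markov chain, forms the sample covariance $\hat C$, and changes variables so that $\hat C$ becomes the identity. With independent draws the price is known: $O(N)$ draws suffice for a log-concave target \cite{ALPT}. For Gaussian targets, Langmore et al.\ \cite{L19,L21} express the resulting HMC condition number in terms of the number of independent draws, and use this to select a burn-in size $S^\ast$.

Burn-in draws are correlated, and unevenly so. The chain is not yet preconditioned, so it is slow along the long axes of the target and fast along the short ones. There are thus $N$ different effective sample sizes (ESS). Algorithm 1 of \cite{L21} ends its final stage according to the smallest ESS, but ends its burn-in once the \emph{mean} ESS reaches $S^\ast$. This raises a question. Which average of the effective sample sizes, if any, stands in for the number of independent draws?

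Existing theory uses only the worst case. The best general bound we know is that of Kook and Zhang \cite[corollary 10]{KZ}, who require $N$ relaxation times, up to logarithms. Let $\lambda_1^2$ be the top eigenvalue of the target covariance $C$. For HMC with mean integration time $t$, their requirement is at least $N+N\lambda_1^2/t^2$ draws. Their theorem 8 involves $\tr C$, but it allows an additive error, and still counts in relaxation times. Hird, Maire and Negrea \cite{HMN} likewise work with a thinned chain.

We show that the number of draws needed is
\begin{align}
  \label{eq:headline}
  N+\frac{\tr C}{t^2}.
\end{align}
Up to powers of $\log N$, this is sufficient (theorem \ref{thm:upper}) and necessary (theorem \ref{thm:lower}), for \emph{each} smooth log-concave target. No bound on the derivatives of the log density enters. If a few long axes dominate the trace, and the chain needs at least $N$ draws to cross them, then the whole $N\times N$ covariance is learned, to relative accuracy, in polylogarithmically many relaxation times. The average that answers our question is the harmonic mean (propositions \ref{prop:ess} and \ref{prop:gauss}). The arithmetic and geometric means can be arbitrarily optimistic.

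Our subject is one stage of adaptation, run with a fixed kernel. Schemes that change the kernel or the target between stages can be cheaper in total. See \cite{JLLV,LPST} for staged rounding, and \cite{HL} for a cooling scheme. The idea that long axes need few samples, while short axes need many cheap ones, is used in \cite{JLLV} by rescaling between stages. We find that a single unmodified chain makes this trade by itself. See also \cite{SCC} for estimators that use gradients as well as draws.

Section \ref{sec:review} fixes notation and collects known facts. Section \ref{sec:main} contains the scaling law. Section \ref{sec:select} turns it into recommendations. The main technical step, a bound on conditional second moments of log-concave vectors, is lemma \ref{lem:moment} in the appendix.

\section{Review of preconditioning and log-concave sampling}
\label{sec:review}

Throughout, $N\geq2$, and $X\sim\pi$ has covariance $C$, with eigenvalues $\lambda_1^2\geq\cdots\geq\lambda_N^2>0$. After a translation and rotation, $\E X=0$ and $C$ is diagonal. Coordinates are therefore \emph{principal} coordinates. The whitened state is $Z:=C^{-1/2}X$. We write $\|\cdot\|$ for the spectral norm and $|\cdot|$ for the Euclidean or Frobenius norm. For a random vector or matrix, $\|F\|_m:=(\E|F|^m)^{1/m}$. The letter $c$ denotes a universal constant that may change from line to line.

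\subsection{Effective sample sizes}

Let $X^1,X^2,\ldots$ be a stationary Markov chain with kernel $P$ and marginal $\pi$. Its Dirichlet form, for scalar, vector or matrix valued $f$, is
\begin{align*}
  \calE(f):=\tfrac12\,\E|f(X^2)-f(X^1)|^2 .
\end{align*}
The autocorrelation times, the effective sizes of $K$ draws, and their harmonic mean are
\begin{align*}
  \tau_n:=1+2\sum_{k\geq1}\E[Z_n^1Z_n^{1+k}],\qquad
  \ess_n:=\frac K{\tau_n},\qquad
  \hess:=\frac{NK}{\sum_n\tau_n}.
\end{align*}
In arbitrary coordinates, $\sum_n\tau_n=\tr(C^{-1}\Sigma)$, where $\Sigma/K$ is the asymptotic covariance of the sample mean $\bar X$.

\subsection{HMC with random integration times}
\label{sec:hmc}

Suppose $\pi=e^{-V}$, with $V\in C^\infty(\RN)$ convex. One step of \emph{randomized HMC} \cite{BS} draws a momentum $\xi\sim\calN(0,I)$ and an exponential time with mean $t$. It follows $\dot x=\xi$, $\dot\xi=-\nabla V(x)$ exactly for that time, and returns the position. Conservation of energy keeps trajectories bounded.

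The flow acts as a unitary group on $L^2(\pi\otimes\calN(0,I))$, with generator $\calL=\xi\cdot\nabla_x-\nabla V\cdot\nabla_\xi$. Negating $\xi$ reverses the flow, so $P$ is reversible. Put $\calS:=-t^2\calL^2\succeq0$. The exponential law has cosine transform $(1+t^2\nu^2)^{-1}$ at frequency $\nu$. So the spectral theorem gives, for real $f=f(x)$,
\begin{align}
  \label{eq:hmc-form}
  \langle f,Pf\rangle=\langle f,(1+\calS)^{-1}f\rangle,\qquad
  \calE(f)=\langle f,\calS(1+\calS)^{-1}f\rangle .
\end{align}
In particular $P\succeq0$, and $\calE(v\cdot x)\leq t^2\|v\cdot\xi\|_2^2=t^2$ for unit vectors $v$.

\subsection{The condition number after preconditioning}

Define the sample covariance and its whitened version,
\begin{align*}
  \hat C:=\frac1K\sum_{k=1}^K(X^k-\bar X)(X^k-\bar X)^T,\qquad W:=C^{-1/2}\hat CC^{-1/2}.
\end{align*}
The cost of leapfrog HMC on $\calN(0,LL^T)$ is measured in \cite{L19,L21} by $\kappa(L):=\|L\|\,\|L^{-1}\|_{S^4}$, where $S^4$ is the fourth Schatten norm. Its least possible value is $N^{1/4}$. Preconditioning with a factor of $\hat C$ changes it to
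\begin{align}
  \label{eq:kappa}
  \hat\kappa=\frac{(\tr W^2)^{1/4}}{\mu_{\min}(W)^{1/2}},
\end{align}
where $\mu_{\min}$ is the smallest eigenvalue. For independent Gaussian draws with $K/N\to\omega>1$, proposition 4.4 of \cite{L21} states that
\begin{align}
  \label{eq:iid}
  \frac{\hat\kappa}{N^{1/4}}\to\frac{(1+\omega^{-1})^{1/4}}{1-\omega^{-1/2}} .
\end{align}

\subsection{Existing results on log-concave densities}

Let $\pi$ be log-concave, let $B_s$ be a Brownian motion independent of $X$, and put $Y_s:=sX+B_s$. This is Eldan's stochastic localization \cite{Eldan,CE}. Given $(Y_u)_{u\leq s}$, the law of $X$ is
\begin{align*}
  \pi_s(x)\propto\exp\{Y_s\cdot x-s|x|^2/2\}\,\pi(x).
\end{align*}
One may think of it as the posterior after measuring $X$ at resolution
\begin{align*}
  r_s:=s^{-1/2}\quad(s>0),\qquad r_0:=\sqrt{\tr C}.
\end{align*}
We use the following facts.
\begin{enumerate}
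  \item[(F1)] $\Var_{\pi_s}f\leq c\,r_s^2\int|\nabla f|^2\,d\pi_s$. Also, if $S_1,S_2,S_3$ partition $\RN$ and $S_1,S_2$ are at distance at least $\delta$, then $\min\{\pi_s(S_1),\pi_s(S_2)\}\leq c\,(r_s/\delta)\,\pi_s(S_3)$. See \cite{BL,BaL} for $s>0$, and \cite{KLS,Bobkov} for $s=0$.
  \item[(F2)] There is $1\leq\Psi\leq c\log N$ such that every log-concave law on $\RN$ with covariance $\preceq I$ satisfies $\Var f\leq\Psi\,\E|\nabla f|^2$ \cite{Klartag}. This Poincar\'e inequality passes to product measures. It implies $\|f-\E f\|_m\leq c\,m\sqrt\Psi\,\|\nabla f\|_m$ for $m\geq2$ \cite{Milman}.
  \item[(F3)] If $f$ is a seminorm of a log-concave vector, then $\|f\|_m\leq c\,m\|f\|_2$ for $m\geq2$. This is Borell's lemma \cite[theorem 2.4.6]{BGVV}.
  \item[(F4)] If $Q\succ0$, a density of the form $e^{-z^TQz/2}$ times a log-concave function has covariance $\preceq Q^{-1}$ \cite{BL}.
\end{enumerate}

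\section{Preconditioning with correlated samples}
\label{sec:main}

\subsection{Mixing at each resolution}

A chain with moves of size $\delta$ should need about $1+r^2/\delta^2$ steps to mix at resolution $r$. A spectral gap records this only at the coarsest resolution. We say that $P$ has \emph{reach} $\delta$, with constant $b\geq1$ and defect $\zeta\geq0$, if for every bounded $f:\RN\to\mathbb R$ and every $s\geq0$,
\begin{align}
  \label{eq:reach}
  \E\Var(f(X)\mid Y_s)\leq b\left(1+\frac{r_s^2}{\delta^2}\right)\left(\calE(f)+\zeta\sup f^2\right).
\end{align}
The next two propositions, proved in section \ref{app:reach}, supply examples.

First, the reach of randomized HMC is its mean integration time.
\begin{proposition}
  \label{prop:hmc}
  Randomized HMC has reach $t$, with $b$ universal and $\zeta=0$.
\end{proposition}

Second, reach follows from the hypothesis of the standard conductance argument.
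\begin{proposition}
  \label{prop:overlap}
  Let $P$ preserve a log-concave $\pi$. Suppose $\pi(\Omega)\geq1-\zeta$, and
  \begin{align*}
    \|P(x,\cdot)-P(x',\cdot)\|_{TV}\leq1-\alpha\qquad\mbox{whenever } x,x'\in\Omega,\ |x-x'|\leq\delta .
  \end{align*}
  Then $P$ has reach $\delta$, with constant $c/\alpha$ and defect $\zeta$.
\end{proposition}
For Metropolized HMC with $\ell$ leapfrog steps of size $h$, this hypothesis is verified in \cite{CDWY,CGJ}, with $\delta$ proportional to $h\ell$. Those works assume bounds on the derivatives of $V$, and restrict $h$ and $\ell$.

\subsection{Burn-in size scaling law}

For a given $\delta$, put
\begin{align*}
  K_\ast:=N+\frac{\tr C}{\delta^2}.
\end{align*}

\subsubsection{A sufficient number of draws}

\begin{theorem}
  \label{thm:upper}
  There is a universal $c_0$ with the following property. Let $P$ preserve a log-concave $\pi$, and have reach $\delta$, with constant $b$ and defect $\zeta$. Given $\eps,\eta\in(0,1/2]$, put $p:=\log(N/(\eps\eta))$. If
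  \begin{align*}
    K\geq c_0\,b\,p^{12}\,\frac{K_\ast}{\eps^2}\qquad\mbox{and}\qquad\zeta\leq\frac\eta{N^2K},
  \end{align*}
  then, with probability at least $1-\eta$,
  \begin{align*}
    (1-\eps)C\preceq\hat C\preceq(1+\eps)C,\qquad\mbox{and hence}\qquad
    \hat\kappa\leq N^{1/4}\sqrt{\frac{1+\eps}{1-\eps}} .
  \end{align*}
\end{theorem}
Reversibility is not required. If $X^1$ is drawn from a density bounded by $\beta\pi$, the failure probability is at most $\beta\eta$.

The proof has two parts. If $\hat C$ is wrong, it is wrong in some direction. When that direction is recorded as a rank one matrix, it carries only about $\log N$ units of information about the path. This produces a slowly varying matrix function $\phi(x)$. We then split $\phi$ by resolution. At resolution $r$ the chain needs about $r^2/\delta^2$ steps to mix, but only about $\tr C/r^2$ dimensions are visible. The product is the same at every resolution.

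\begin{proof}
  \emph{Step 1: Resolutions.} Let $J:=\lceil\log_2N\rceil$. Put $s_0:=0$, and $s_j:=2^j/\tr C$ for $1\leq j\leq J$. Let $\calF_j:=\sigma(Y_u:u\leq s_j)$ for $j\leq J$, and let $\calF_{J+1}$ be generated by $X$ and $B$. For $0\leq j\leq J$ we have $r_{s_j}^2=2^{-j}\tr C$ and $2^j\leq2N$. So \eqref{eq:reach} gives
  \begin{align}
    \label{eq:scale-var}
    \E\Var(f(X)\mid\calF_j)\leq2^{1-j}\,b\,K_\ast\left(\calE(f)+\zeta\sup f^2\right).
  \end{align}
  Let $\tilde Z:=(1,Z)\in\mathbb R^{N+1}$, so that $\E\tilde Z\tilde Z^T=I$. Put $\gamma_j:=\|\E[\tilde Z\tilde Z^T\mid\calF_{j+1}]\|$. Then, for $m\geq1$ and $0\leq j\leq J$,
  \begin{align}
    \label{eq:scale-moment}
    \|\gamma_j\|_m\leq c\,m^6\Psi^3\,2^j .
  \end{align}
  For $j<J$ this follows from lemma \ref{lem:moment}, since $\gamma_j\leq1+\|\E[ZZ^T\mid\calF_{j+1}]\|$. For $j=J$ it follows from (F3), since $\gamma_J=1+|Z|^2$ and $N\leq2^J$.

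  \emph{Step 2: A slowly varying function.} Let $\tilde W:=K^{-1}\sum_k\tilde Z^k(\tilde Z^k)^T$. Since $w^TWw=\min_{a\in\mathbb R}(a,w)^T\tilde W(a,w)$, the bound $\|\tilde W-I\|\leq\eps$ implies $\|W-I\|\leq\eps$. Suppose that $\|\tilde W-I\|>\eps$ with probability greater than $\eta$. Then one of the events $\{\mu_{\max}(\tilde W)>1+\eps\}$ and $\{\mu_{\min}(\tilde W)<1-\eps\}$ has probability $\theta>\eta/2$. Call it $\mathcal A$, and let $v$ be a measurable choice of unit eigenvector for the eigenvalue concerned. Define
  \begin{align*}
    R:=\frac{\mathbf 1_{\mathcal A}}\theta\,vv^T,\qquad
    \phi(x):=\left(\frac1K\sum_{k=1}^K\E[R\mid X^k=x]\right)^{1/2}.
  \end{align*}
  Then $\|\phi(X)\|_2=1$ and $|\phi|^2\leq2/\eta$. By stationarity,
  \begin{align*}
    \E|\phi(X)\tilde Z|^2=\frac1K\sum_k\E[(\tilde Z^k)^TR\tilde Z^k]=\E[v^T\tilde Wv\mid\mathcal A].
  \end{align*}
  The right side lies outside $[1-\eps,1+\eps]$, so
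  \begin{align}
    \label{eq:contra}
    \big|\,\|\phi(X)\tilde Z\|_2-1\,\big|>\eps/3 .
  \end{align}
  On the other hand, lemma \ref{lem:entropy} gives $\calE(\phi)\leq cp/K$.

  \emph{Step 3: Summing over resolutions.} Put $\phi_j:=\E[\phi(X)\mid\calF_j]$ and $\Delta_j:=\phi_{j+1}-\phi_j$. Apply \eqref{eq:scale-var} to each entry of $\phi$. The terms $\zeta\sup f^2$ add up to at most $2\zeta(N+1)^2/\eta\leq5/K$. Therefore
  \begin{align}
    \label{eq:increments}
    \E|\Delta_j|^2\leq\E|\phi(X)-\phi_j|^2\leq c\,2^{-j}\,b\,p\,K_\ast/K .
  \end{align}
  Let $\bar\gamma_j$ be $e$ times the right side of \eqref{eq:scale-moment}. Then $\E[\gamma_j\mathbf 1_{\gamma_j>\bar\gamma_j}]\leq\bar\gamma_j^{1-m}\E\gamma_j^m\leq\bar\gamma_je^{-m}$. Since $\Delta_j$ is $\calF_{j+1}$ measurable and $|\Delta_j|^2\leq8/\eta$,
  \begin{align*}
    \E|\Delta_j\tilde Z|^2\leq\E[\gamma_j|\Delta_j|^2]
    &\leq\bar\gamma_j\left(\E|\Delta_j|^2+\frac{8e^{-m}}\eta\right)\\
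    &\leq c\,m^6\Psi^3\left(\frac{b\,p\,K_\ast}K+\frac{Ne^{-m}}\eta\right).
  \end{align*}
  Take $m=c_1p$. We have $p\geq2$, $\Psi\leq cp$, $J+1\leq cp$ and $N/\eta\leq\eps^2e^{3p}$. Hence
  \begin{align*}
    \left(\sum_{j=0}^J\|\Delta_j\tilde Z\|_2\right)^2\leq c\,c_1^6\left(\frac1{c_0}+p^{11}e^{(3-c_1)p}\right)\eps^2 .
  \end{align*}
  Choosing first $c_1$ and then $c_0$ large makes this at most $(\eps/6)^2$, uniformly in $p\geq2$.

  Finally, $\phi_0$ is constant, so $\|\phi_0\tilde Z\|_2=|\phi_0|$. By \eqref{eq:increments} with $j=0$, this is within $\eps/6$ of $\|\phi(X)\|_2=1$, once $c_0$ is large. Since $\phi(X)=\phi_0+\sum_j\Delta_j$, the triangle inequality contradicts \eqref{eq:contra}.
\end{proof}

\subsubsection{A necessary number of draws}

The converse holds target by target, and does not use log-concavity.
\begin{theorem}
  \label{thm:lower}
  Suppose $P$ is reversible, and $\calE(v\cdot x)\leq\delta^2$ for all unit vectors $v$. Then
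  \begin{align*}
    \E\,\mu_{\min}(W)\leq\frac{4K\delta^2}{\max_n\{n\lambda_n^2\}}\leq4(1+\log N)\frac{K\delta^2}{\tr C}.
  \end{align*}
  If $\hat C\succeq C/2$ with probability at least $1/2$, then $K\geq K_\ast/(17(1+\log N))$.
\end{theorem}
\begin{proof}
  Since $1-\rho^k\leq k(1-\rho)$ on $[-1,1]$, the spectral theorem gives
  \begin{align}
    \label{eq:diffusive}
    \tfrac12\,\E(Z_i^k-Z_i^l)^2\leq|k-l|\,\delta^2/\lambda_i^2 .
  \end{align}
  Fix $n$. Split $\{1,\ldots,K\}$ into at most $\lceil n/2\rceil$ intervals, within each of which $|k-l|\leq2K/n$. The upper left $n\times n$ block of $W$ is $W_1+W_2$, where $W_1$ is the covariance between interval means and $W_2\succeq0$ is the covariance within intervals. The rank of $W_1$ is at most $\lceil n/2\rceil-1$, so its kernel has dimension at least $n/2$. Averaging over an orthonormal basis of this kernel gives $\mu_{\min}(W)\leq(2/n)\tr W_2$.

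  Each diagonal entry of $W_2$ is a weighted average of terms $\frac12(Z_i^k-Z_i^l)^2$, with $i\leq n$ and $k,l$ in the same interval. So \eqref{eq:diffusive} gives $\E\tr W_2\leq2K\delta^2/\lambda_n^2$, which proves the first inequality. The second follows from $\tr C\leq\max_n\{n\lambda_n^2\}\sum_{n\leq N}n^{-1}$.

  Under the last hypothesis, $\E\,\mu_{\min}(W)\geq1/4$, so $\tr C/\delta^2\leq16(1+\log N)K$. Also $K>N$, since otherwise $\hat C$ is singular.
\end{proof}
Randomized HMC satisfies the hypotheses of both theorems with $\delta=t$. This establishes \eqref{eq:headline}.

\subsection{Relation to effective sample size}

The quantity $K_\ast$ is, up to logarithms, the sum of the autocorrelation times.
\begin{proposition}
  \label{prop:ess}
  For randomized HMC, with $\delta=t$,
  \begin{align*}
    K_\ast\leq\sum_{n=1}^N\tau_n\leq c\,(\log N)^5K_\ast .
  \end{align*}
  Consequently, the conclusion of theorem \ref{thm:upper} holds once $\hess\geq c\,p^{12}N/\eps^2$. Conversely, if $\hat C\succeq C/2$ with probability at least $1/2$, then $\hess\geq N/(c\log^6N)$.
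\end{proposition}
\begin{proof}
  By \eqref{eq:hmc-form} and Jensen's inequality, $\rho_n:=\langle Z_n,PZ_n\rangle\geq(1+t^2/\lambda_n^2)^{-1}$. Jensen's inequality for the spectral measure of $P$ then gives
  \begin{align}
    \label{eq:tau}
    \tau_n\geq\frac{1+\rho_n}{1-\rho_n}\geq1+\frac{2\lambda_n^2}{t^2}.
  \end{align}
  This proves the lower bound. For the upper bound,
  \begin{align*}
    \sum_n\tau_n\leq2\sum_n\langle Z_n,(1-P)^{-1}Z_n\rangle=2\sup_\psi\left\{2\,\E[\psi(X)\cdot Z]-\calE(\psi)\right\},
  \end{align*}
  where $\psi:\RN\to\RN$ ranges over bounded functions. Let $\Delta_j$ be the martingale increments of $\psi(X)$ along $(\calF_j)$. We have $\E Z=0$ and $|\E[Z\mid\calF_{j+1}]|^2\leq\gamma_j$. So \eqref{eq:scale-var}, and \eqref{eq:scale-moment} with $m=1$, give
  \begin{align*}
    \E[\psi(X)\cdot Z]\leq\sum_{j=0}^J\|\Delta_j\|_2\sqrt{\E\gamma_j}\leq c\,(J+1)\sqrt{\Psi^3K_\ast\,\calE(\psi)} .
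  \end{align*}
  The supremum is therefore at most $c\,(J+1)^2\Psi^3K_\ast$. The last two claims follow from theorems \ref{thm:upper} and \ref{thm:lower}, since $K=(\hess/N)\sum_n\tau_n$.
\end{proof}

\subsection{A sharp constant for Gaussian problems}

Now let $\pi=\calN(0,C)$, and run exact HMC with a \emph{fixed} integration time $t$. The coordinates $Z_n$ are then independent Gaussian autoregressions, with coefficients $\rho_n=\cos(t/\lambda_n)$ and $\tau_n=(1+\rho_n)/(1-\rho_n)$. Formula \eqref{eq:iid} survives as an upper bound, with $\hess$ in place of the number of draws.

\begin{proposition}
  \label{prop:gauss}
  Suppose all $\rho_n\in[0,1)$. Let $N\to\infty$, with $\hess/N\to\omega\in(1,\infty)$ and $\min_n\ess_n/\log^3K\to\infty$. Then
  \begin{align*}
    \frac{\hat\kappa}{N^{1/4}}\leq\frac{(1+\omega^{-1})^{1/4}}{1-\omega^{-1/2}}+o(1)
  \end{align*}
  in probability.
\end{proposition}
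By \eqref{eq:iid}, equality holds when all $\rho_n=0$. Note that the slowest direction needs only polylogarithmically many effective samples.

\begin{proof}
  Put $q:=N/\hess\to1/\omega$ and $\beta:=1/\min_n\ess_n$. Write $W=MM^T$, where the $N\times K$ matrix $M$ has columns $(Z^k-\bar Z)/\sqrt K$. Its rows are independent centered Gaussians, with covariances $\Sigma_n=\Pi T_n\Pi/K$. Here $(T_n)_{kl}=\rho_n^{|k-l|}$, and $\Pi$ projects out constants. Row sums give $\|T_n\|\leq\tau_n$. Hence $\|\Sigma_n\|\leq1/\ess_n$ and $1-\beta\leq\tr\Sigma_n\leq1$, so that
  \begin{align}
    \label{eq:profiles}
    (1-\beta)I\preceq\E MM^T\preceq I,\qquad\E M^TM=\sum_n\Sigma_n\preceq qI .
  \end{align}

  For the numerator of \eqref{eq:kappa}, Wick's formula gives
  \begin{align*}
    \E\tr W^2=\sum_n(\tr\Sigma_n)^2+\tr\Big[\Big(\sum_n\Sigma_n\Big)^2\Big]+\sum_n\tr\Sigma_n^2\leq N+qN+q .
  \end{align*}
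  Also $(\tr W^2)^{1/4}=\|M\|_{S^4}$ is a $\sqrt\beta$-Lipschitz function of standard Gaussians, so its variance is at most $\beta$. It is therefore at most $N^{1/4}((1+q)^{1/4}+o(1))$ in probability.

  For the denominator we use the spectrum inclusion theorem of \cite{BBvH}. Let $\calM=H_0+\sum_ig_iH_i$, with $H_i$ symmetric $d\times d$ matrices and $g_i$ independent standard Gaussians. Let $\calM_\free$ be obtained by replacing the $g_i$ with free semicircular variables. Put $\sigma^2:=\|\sum_{i\geq1}H_i^2\|$, and let $\nu^2$ be the norm of the covariance matrix of the entries of $\calM$. Then, with probability at least $1-e^{-u^2}$, every eigenvalue of $\calM$ is within $c\,(\sqrt{\nu\sigma}\log^{3/4}d+\nu u)$ of the spectrum of $\calM_\free$.

  Apply this to
  \begin{align*}
    \calM=\begin{pmatrix}I&M\\M^T&-I\end{pmatrix}.
  \end{align*}
  For large $N$ we have $\sigma\leq1$, $\nu^2\leq2\beta$ and $d\leq2K$. With $u=\beta^{-1/4}$ the error is $o(1)$. Since $\calM^2\succeq I$, the spectrum avoids $(-1,1)$. By a Schur complement, its positive part is the spectrum of $(I+MM^T)^{1/2}$. Both statements hold for $\calM_\free$ as well. So it suffices to bound $M_\free M_\free^\ast$ from below.

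  Write $M=\sum_ig_iA_i$. Realize the semicircular variables as $l_i+l_i^\ast$, where the creation operators satisfy $l_i^\ast l_j=\mathbf 1_{i=j}$. Then $M_\free^\ast=E_1+E_2$, with $E_1=\sum_iA_i^T\otimes l_i$ and $E_2=\sum_iA_i^T\otimes l_i^\ast$. By \eqref{eq:profiles}, $E_1^\ast E_1\succeq1-\beta$ and $E_2E_2^\ast\preceq q$. Thus $M_\free M_\free^\ast\succeq(\sqrt{1-\beta}-\sqrt q)^2$ for large $N$, and $\mu_{\min}(W)\geq(1-\omega^{-1/2})^2-o(1)$ in probability.
\end{proof}

\section{Selecting burn-in parameters}
\label{sec:select}

The recommendations below concern a chain that is already stationary, or has a warm start. They use population values of $\ess_n$, and we do not analyze the error in estimating these. The powers of $\log N$ have not been optimized.

\subsection{Selecting the number of draws}

We recommend comparing $S^\ast$ with $\hess$. Two examples show what goes wrong with other summaries. Both use randomized HMC on a Gaussian, with $t=1$. There $PZ_n=(1+\lambda_n^{-2})^{-1}Z_n$, so \eqref{eq:tau} holds with equality.

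The minimum is wasteful. Let $\lambda_1^2=N$, and let the other scales be 1. Then $\hess$ reaches $\omega N$ after about $5\omega N$ draws, whereas $\min_n\ess_n$ needs about $2\omega N^2$.

The arithmetic mean is unsafe. So is the geometric mean, which here is the multivariate ESS of \cite{VFJ}. Let half the scales be $\Lambda\geq1$ and half be 1, and take $K=3\omega\Lambda N$. The geometric mean is $K/\sqrt{3(1+2\Lambda^2)}\geq\omega N$, and the arithmetic mean is at least as large. Yet theorem \ref{thm:lower}, with $n=N/2$, gives $\E\,\mu_{\min}(W)\leq24\omega/\Lambda$. The diagonal entries of $W$ have only two distinct laws, so the ergodic theorem gives $\tr W/N\to1$ in $L^1$ as $N\to\infty$. Now use \eqref{eq:kappa} and $\tr W^2\geq(\tr W)^2/N$. With probability at least $1/2-o(1)$,
\begin{align*}
  \frac{\hat\kappa}{N^{1/4}}\geq(1-o(1))\sqrt{\frac\Lambda{48\,\omega}} ,
\end{align*}
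which is unbounded in $\Lambda$. This example does not cover the No-U-Turn sampler used in \cite{L21}, whose long trajectories may make the $\ess_n$ comparable.

\subsection{Selecting the integration time}

At a fixed step size, leapfrog cost is proportional to the total integration time $Kt$. By theorems \ref{thm:upper} and \ref{thm:lower}, randomized HMC needs total time $Nt+\tr C/t$, up to powers of $\log N$. This is smallest at
\begin{align*}
  t=\bar\lambda:=\left(\frac1N\sum_{n=1}^N\lambda_n^2\right)^{1/2},
\end{align*}
where it equals $2N\bar\lambda$. Making successive draws nearly independent requires $t$ of order $\lambda_1$, and total time of order $N\lambda_1$. The ratio $\lambda_1/\bar\lambda$ can be as large as $\sqrt N$.

Gains of this size occur in inverse problems. Suppose the prior is $\calN(0,C_{pr})$ and the likelihood is smooth, positive and log-concave. Then $C\preceq C_{pr}$ by (F4). The choice $t=\sqrt{\tr C_{pr}/N}$ uses no knowledge of the posterior, and gives $K_\ast\leq2N$. If $C_{pr}$ discretizes a trace class operator, the total integration time grows like $\sqrt N$, up to logarithms, as the mesh is refined. On the other hand, there is no gain when most scales are comparable to $\lambda_1$. That is the case for a strongly under-constrained linear problem after prior-reparameterization.

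\appendix

\section{Supporting Lemmas}

\subsection{Conditional second moments}

For a Gaussian, $\|\E[ZZ^T\mid Y_s]\|$ is typically of order $1+\sum_n\min\{1,s\lambda_n^2\}\leq1+s\tr C$. We extend the latter bound to all log-concave laws. The difficulty is that $Y_s$ resolves the long axes well, but adds almost no curvature along the short ones. So (F4) says little about the short axes after whitening. Step 1 below is the third moment estimate familiar from stochastic localization \cite{Eldan}. We have not seen the rest of the argument elsewhere.

\begin{lemma}
  \label{lem:moment}
  Let $\pi$ be log-concave, $s>0$, and $G:=\E[ZZ^T\mid Y_s]$. For all $m\geq1$,
  \begin{align*}
    (\E\|G\|^m)^{1/m}\leq c\,m^6\,\Psi^3\,(1+s\tr C).
  \end{align*}
\end{lemma}
\begin{proof}
  Put $Q:=sC$ and $U:=C^{1/2}Y_s$. Then $U=QZ+Q^{1/2}\Gamma$, with $\Gamma\sim\calN(0,I)$ independent of $Z$. Conditioning on $U=u$ multiplies the density of $Z$ by $\exp\{u\cdot z-z^TQz/2\}$, up to normalization. Let $A(u)$ and $G(u)$ be the covariance and second moment matrix of this log-concave law. They are smooth in $u$ and positive definite. By (F4), $A\preceq Q^{-1}$.

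  \emph{Step 1: The derivative of $G$.} Fix a direction $y\in\RN$, and put $T:=G^{-1/2}(\partial_yG)G^{-1/2}$. Given $U=u$, the vector $w:=G^{-1/2}Z$ is log-concave with second moment matrix $I$, so (F2) applies to it. For symmetric $E$, differentiating under the integral gives $\tr(ET)=\Cov_u(w^TEw,\,y\cdot Z)$. Moreover $\Var_u(w^TEw)\leq4\Psi\,\E_u|Ew|^2=4\Psi|E|^2$. Cauchy--Schwarz, with $E=T$, gives
  \begin{align}
    \label{eq:third}
    |T|^2\leq4\Psi\,y^TAy .
  \end{align}

  \emph{Step 2: A cutoff onto large eigenvalues.} Let $a:=4\Psi$. For $g>0$ write $\bar g:=\max\{g,a\}$, and define
  \begin{align*}
    \chi(g):=(1-a/\bar g)^2,\qquad H(u):=\chi(G(u)).
  \end{align*}
  The function $\chi$ is $C^1$, takes values in $[0,1]$, and vanishes on $(0,a]$. Its divided differences satisfy $|\chi[g,g']|\leq2a/(\bar g\,\bar g')$. Hence $\chi[g,g']^2\,g\,g'^2\leq4a$.

  Work in an eigenbasis of $G$, with eigenvalues $g_i$. The Daleckii--Krein formula \cite[theorem V.3.3]{Bhatia} reads $(\partial_yH)_{ij}=\chi[g_i,g_j]\sqrt{g_ig_j}\,T_{ij}$. With \eqref{eq:third},
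  \begin{align}
    \label{eq:dH}
    \E_u|(\partial_yH)Z|^2=\sum_{i,j}(\partial_yH)_{ij}^2\,g_j\leq4a|T|^2\leq64\Psi^2\,y^TAy .
  \end{align}

  \emph{Step 3: A vector field that bounds its own gradient.} Consider
  \begin{align*}
    F:=H(QZ+Q^{1/2}\Gamma)\,Z
  \end{align*}
  as a $C^1$ function of $(Z,\Gamma)$. Its Jacobian is $[H,\,0]+\Theta$. The $2N$ columns of $\Theta$ are $(\partial_yH)Z$, as $y$ runs over the columns of $Q$ and $Q^{1/2}$. By \eqref{eq:dH}, $A\preceq Q^{-1}$ and $A\preceq G$,
  \begin{align}
    \label{eq:theta}
    \begin{split}
      \E[|\Theta|^2\mid U]&\leq64\Psi^2\left(\tr(QAQ)+\tr(QA)\right)\\
      &\leq64\Psi^2\left(\tr Q+\E[Z^TQZ\mid U]\right).
    \end{split}
  \end{align}
  In particular, $\E|\Theta|^2\leq128\Psi^2\tr Q$. Since $\chi$ vanishes below $a$,
  \begin{align}
    \label{eq:F}
    \E[|F|^2\mid U]=\tr(H^2G)\geq4\Psi|H|^2 .
  \end{align}
  For a unit vector $v$ we have $(v\cdot\E F)^2\leq\E[v^THGHv]\leq\E[v^TGv]=1$. So $|\E F|\leq1$.

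  The pair $(Z,\Gamma)$ has Poincar\'e constant at most $\Psi$. Applying this to each component of $F$, and using \eqref{eq:F},
  \begin{align*}
    \E|F|^2\leq1+2\Psi\,\E|H|^2+2\Psi\,\E|\Theta|^2\leq1+\tfrac12\E|F|^2+256\Psi^3\tr Q .
  \end{align*}
  The left side is finite, because $|F|\leq|Z|$. Therefore $\E|F|^2\leq2+512\Psi^3\tr Q$.

  \emph{Step 4: Higher moments.} Given $U$, the quantity $|\Theta|$ is a seminorm of $Z$. Apply (F3) conditionally, then \eqref{eq:theta}, then (F3) to $|Q^{1/2}Z|$. This gives
  \begin{align*}
    \|\Theta\|_{2m}\leq c\,m\,\Psi\,\|\tr Q+Z^TQZ\|_m^{1/2}\leq c\,m^2\,\Psi\sqrt{\tr Q}.
  \end{align*}
  The scalar function $|F|$ has gradient of length at most $\|H\|+|\Theta|\leq1+|\Theta|$. By (F2) and step 3,
  \begin{align*}
    \|F\|_{2m}\leq\|F\|_2+c\,m\sqrt\Psi\,(1+\|\Theta\|_{2m})\leq c\,m^3\Psi^{3/2}\sqrt{1+\tr Q}.
  \end{align*}
  Finally, $\chi\geq1/4$ on $[2a,\infty)$, so $\|G\|\leq2a+16\tr(H^2G)=8\Psi+16\,\E[|F|^2\mid U]$. Taking $L^m$ norms proves the lemma.
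\end{proof}

\subsection{An entropy bound for Markov paths}

The next lemma is a matrix form of the Donsker--Varadhan principle \cite{DV,GLWY}, by which a tilt of the path law with small entropy has a slowly varying occupation density. It takes the place of the matrix Bernstein inequality \cite{NSW} used in \cite{KZ}, which sees the chain only through its spectral gap.

\begin{lemma}
  \label{lem:entropy}
  Let $X^1,\ldots,X^{K+1}$ be a stationary Markov chain. Let $R\succeq0$ be a $d\times d$ matrix depending on this path, with $\E\tr R=1$ and $\tr R\leq1/\theta$. Put $A_k(x):=\E[R\mid X^k=x]$ and $\phi:=(K^{-1}\sum_{k=1}^KA_k)^{1/2}$. Then
  \begin{align*}
    \calE(\phi)\leq\frac{3\,(1+\log(d/\theta))}K .
  \end{align*}
\end{lemma}
\begin{proof}
  We may assume $R$ is bounded below by a positive multiple of $I$. Otherwise, replace it by $(1-u)R+uI/d$ and let $u\to0$. The relative entropy
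  \begin{align*}
    D(A\,\|\,A'):=\tr(A\log A-A\log A'-A+A')
  \end{align*}
  is jointly convex \cite{Lindblad}. See \cite{Tropp} for its role in matrix concentration. It also satisfies
  \begin{align}
    \label{eq:hellinger}
    D(A\,\|\,A')\geq|\sqrt A-\sqrt{A'}|^2 .
  \end{align}
  Indeed, expanding both sides in the eigenbases of $A$ and $A'$ reduces this to the scalar case, which follows from $\log x\leq x-1$.

  Consider the martingale $R_k:=\E[R\mid X^1,\ldots,X^k]$. Its entropy increments telescope:
  \begin{align*}
    \sum_{k=1}^K\E D(R_{k+1}\,\|\,R_k)=\E\tr(R\log R)-\E\tr(R_1\log R_1)\leq\log\frac1\theta+\log d .
  \end{align*}
  For the last term we used convexity, and $\tr\E R_1=1$.

  Put $M_k(x,x'):=\E[R\mid X^k=x,X^{k+1}=x']$. Given $(X^k,X^{k+1})$, the mean of $R_{k+1}$ is $M_k(X^k,X^{k+1})$. By the Markov property, the mean of $R_k$ is $A_k(X^k)$. Each pair $(X^k,X^{k+1})$ has the law of $(X^1,X^2)$. Apply Jensen's inequality to this conditioning, and again to the average over $k$. With $\bar M:=K^{-1}\sum_kM_k$, and using \eqref{eq:hellinger}, we obtain
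  \begin{align*}
    \E|\bar M(X^1,X^2)^{1/2}-\phi(X^1)|^2\leq\frac{\log(d/\theta)}K .
  \end{align*}
  The reversed path is also Markov. With $\phi':=(K^{-1}\sum_{k=2}^{K+1}A_k)^{1/2}$, the same argument gives
  \begin{align*}
    \E|\bar M(X^1,X^2)^{1/2}-\phi'(X^2)|^2\leq\frac{\log(d/\theta)}K .
  \end{align*}
  The Powers--St{\o}rmer inequality \cite{PS} bounds $|\sqrt A-\sqrt{A'}|^2$ by the trace norm of $A-A'$. Since $\phi^2-\phi'^2=(A_1-A_{K+1})/K$, it gives $\E|\phi'(X^2)-\phi(X^2)|^2\leq2/K$. The quantity $2\calE(\phi)$ is at most three times the sum of these three bounds.
\end{proof}

\subsection{Verification of reach}
\label{app:reach}

The first proof uses Bochner's identity in the manner of hypocoercivity estimates \cite{DMS,LW}.

\begin{proof}[Proof of proposition \ref{prop:hmc}]
  Let $\calD:=-\Delta+\nabla V\cdot\nabla$, and take $g\in C_c^\infty(\RN)$. Then
  \begin{align*}
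    \calL^2g=\xi^T(\nabla^2g)\,\xi-\nabla V\cdot\nabla g .
  \end{align*}
  For fixed $x$, this has mean $-\calD g$ and variance $2|\nabla^2g|^2$. Bochner's identity and convexity of $V$ give
  \begin{align*}
    \|\calD g\|_2^2=\|\nabla^2g\|_2^2+\E[\nabla g^T(\nabla^2V)\nabla g]\geq\|\nabla^2g\|_2^2 .
  \end{align*}
  Therefore $\|\calS g\|_2^2\leq3t^4\|\calD g\|_2^2$. Also $\langle f,\calS g\rangle=t^2\langle f,\calD g\rangle$ for $f\in L^2(\pi)$. The quadratic form of $\calS(1+\calS)^{-1}$ is non-negative at $f-(1+\calS)g$. Expanding it, and using \eqref{eq:hmc-form},
  \begin{align*}
    \calE(f)&\geq2\langle f,\calS g\rangle-\langle g,\calS g\rangle-\|\calS g\|_2^2\\
    &\geq2t^2\langle f,\calD g\rangle-t^2\langle g,\calD g\rangle-3t^4\|\calD g\|_2^2 .
  \end{align*}
  Since $C_c^\infty$ is a core for $\calD$ \cite[section 3.2]{BGL}, the last bound extends to $g=(1+3t^2\calD)^{-1}f$. For this $g$ we have $f-g=3t^2\calD g$, and the bound becomes
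  \begin{align*}
    \calE(f)\geq t^2\|\nabla g\|_2^2+\tfrac13\|f-g\|_2^2 .
  \end{align*}
  Applying (F1) to $g$, and averaging over $Y_s$,
  \begin{align*}
    \E\Var(f(X)\mid Y_s)\leq c\,r_s^2\|\nabla g\|_2^2+2\|f-g\|_2^2\leq c\,(1+r_s^2/t^2)\,\calE(f).
  \end{align*}
\end{proof}

The second proof is a functional form of the conductance argument of \cite{Lovasz}. It does not need $P$ to preserve $\pi_s$.

\begin{proof}[Proof of proposition \ref{prop:overlap}]
  Define $g\geq0$ by $g(x)^2:=\alpha^{-1}\int(f(y)-f(x))^2P(x,dy)$ on $\Omega$, and $g:=2\sup|f|$ elsewhere. Then
  \begin{align}
    \label{eq:g}
    \E\,g(X)^2\leq2\calE(f)/\alpha+4\zeta\sup f^2 .
  \end{align}
  We claim that
  \begin{align}
    \label{eq:pointwise}
    |f(x)-f(x')|\leq g(x)+g(x')\qquad\mbox{whenever }|x-x'|\leq\delta .
  \end{align}
  This is clear unless $x,x'\in\Omega$. In that case $P(x,\cdot)$ and $P(x',\cdot)$ both dominate $\alpha\nu$, for some probability measure $\nu$. The claim is then the triangle inequality in $L^2(\nu)$.

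  Fix $Y_s$, and let $f_0$ be $f$ minus a median of $f$ under $\pi_s$. For $a>0$, put
  \begin{align*}
    S_1:=\{f_0-g>a\},\qquad S_2:=\{f_0+g<a\},\qquad S_3:=\{|f_0-a|\leq g\}.
  \end{align*}
  By \eqref{eq:pointwise}, $S_1$ and $S_2$ are at distance at least $\delta$. We have $\{f_0>a\}\subset S_1\cup S_3$ and $\{f_0\leq a\}\subset S_2\cup S_3$, and the first of these events is no more likely than the second. With $\beta:=1+c\,r_s/\delta$, (F1) gives
  \begin{align*}
    \pi_s(f_0>a)\leq\min\{\pi_s(S_1),\pi_s(S_2)\}+\pi_s(S_3)\leq\beta\,\pi_s(|f_0-a|\leq g).
  \end{align*}
  The same bound holds for $\pi_s(f_0<a)$ when $a<0$. Integrating against $2|a|\,da$,
  \begin{align*}
    \int f_0^2\,d\pi_s\leq\beta\int(4g|f_0|+2g^2)\,d\pi_s\leq\frac12\int f_0^2\,d\pi_s+10\beta^2\int g^2\,d\pi_s .
  \end{align*}
  Hence $\Var_{\pi_s}f\leq20\beta^2\int g^2\,d\pi_s$. Averaging over $Y_s$ and using \eqref{eq:g} gives \eqref{eq:reach}.
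\end{proof}

\end{document}
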